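\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{\bf Necessary and sufficient conditions for identifying higher-level correlations from uncalibrated measurements that obey a Stein identity}
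\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines which binding matrices identify the correlations between latent higher-level variables, such as proteins, when the lower-level measurements are uncalibrated. Each of $q$ measurements depends on a known partial sum of $p$ latent variables through its own unknown noisy channel. We assume conditional independence, a binding matrix of rank $p$, a smooth latent density with an exponential moment, and a Stein identity for each channel on a fixed space of test functions. The last condition covers Gaussian noise followed by an unknown smoothly invertible distortion, unknown smooth exponential families, and Poisson counts. We prove that the correlations are identified up to sign at every such density if and only if the binding matrix satisfies a shared-variable condition and the entrywise square of its residual projection is nonsingular. This is possible with $q\approx p+\sqrt{2p}$. For binding matrices with at least $p+2$ distinct rows, the shared-variable condition alone is necessary and sufficient for identification at a Baire-generic density. The proofs rest on estimating equations that are linear in the unknown Stein operators. These equations also give a closed-form, asymptotically normal estimator when the operators lie in known finite-dimensional spaces and act on constants.
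\end{abstract}
Correlation matrix, identifiability, latent variables, shared variables, Stein identity

\section{Introduction}

Proteins and gene pathways are seldom measured themselves. Instruments report on peptides or genes, and a binary $q\times p$ binding matrix $A$ records which of these lower-level variables belong to which higher-level variable. A lower-level variable is \emph{unique} if it belongs to one higher-level variable and \emph{shared} if it belongs to several. \citet{ws} modeled the measurements as $\bz=A\bx+\beps$ and identified the correlation matrix $R$ of $\bx$ under a unique-variable condition (UVC): every higher-level variable has at least two unique variables. They set out to make use of shared variables, but their estimator reads only the covariances between unique ones. Their model also places every measurement on the scale of $\bx$. In practice, peptides ionize with different efficiencies, detectors respond nonlinearly, sequencing returns counts, and enrichment methods work with ranks. We therefore ask which binding matrices determine $R$ when the response of every measurement is unknown, and what the shared variables contribute.

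Earlier identification results fall into three groups. The first keeps the noise additive. It includes linear factor analysis \citep{ar,shapiro}, linear models with known coefficients and dependent factors \citep{benmoshe}, and models with two unique variables per factor \citep{bing,moran}. The second group allows nonlinear noisy measurements and uses three-way decompositions \citep{hs,amr,freyberger,zheng}. For continuous latent variables, these arguments split the measurements into three sets, two of which must each carry the whole latent vector. In our setting this requires $q\geq 2p+1$. The third group removes unknown distortions through the null space of the mixing matrix. \citet{lyufu} do so with fewer measurements, for noiseless data and a generic mixing matrix. Binding matrices are far from generic, and we know of no necessary and sufficient condition for them under unknown noisy distortions. Some restriction on the measurements is unavoidable: with binary responses, a free latent distribution already destroys identification \citep{cuixu}.

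We give such conditions for smooth, light-tailed latent densities and for channels that obey a Stein identity in the sense of \citet{hudson}, \citet{stein} and \citet{rs}. Theorem \ref{all} characterizes the binding matrices that identify $R$, up to signs, at every such density. Theorem \ref{generic} does the same for a generic density, among matrices with at least $p+2$ distinct rows. In both results every higher-level variable needs a shared variable, and none needs a unique variable. The proofs turn each linear relation among the rows of $A$ into an estimating equation that does not involve the latent distribution. Two competing models give two families of equations, and repeated commutators of these families isolate the individual measurements. In algebraic terms the equations describe derivations of a tensor. \citet{bkw} use derivations, and their closure under commutators, to find sparsity patterns in finite arrays. Eliminating one measurement at a time recalls the proof of the Darmois--Skitovich theorem \citep{klr}, and the principle that additivity fixes a scale goes back to \citet{lt}.

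Throughout, vectors are bold and matrices are uppercase. We write $\by_F$ for the subvector of $\by$ indexed by $F$, $A_F$ for the corresponding rows of $A$, and $\mathbf a_j^\intercal$ for the $j$-th row. Between vectors or matrices, $\circ$ is the entrywise product. Smooth means infinitely differentiable, and $C_c^\infty$ denotes the smooth functions with compact support. Primes denote derivatives, and tildes mark a competing model. We put
\[
\cU=\{A\bx:\bx\in\R^p\},\quad \cN=\cU^\perp,\quad P=A(A^\intercal A)^{-1}A^\intercal,\quad M=I_q-P .
\]

\section{Model}\label{model}

Let $p\geq2$, and let $A\in\{0,1\}^{q\times p}$ have rank $p$ and no zero row. Let $\bx$ have covariance matrix $\Sigma$ and correlation matrix $R=(r_{lk})$. We consider the model
\begin{equation}\label{m}
\by=A\bx,\qquad z_j\mid\bx\sim K_j(\,\cdot\mid y_j)\ \text{ independently for } j=1,\dots,q .
\end{equation}
The law of $\bx$ and the \emph{channels} $K_1,\dots,K_q$ are all unknown. We write $K_jh(y)=\int h(z)K_j(dz\mid y)$.

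For each $j$ we fix a \emph{test space} $\cE_j$. This is a linear space of measurable functions of $z_j$ containing a sequence $0\leq h_j^{(1)}\leq h_j^{(2)}\leq\cdots$ that converges pointwise to one. Model \eqref{m} is \emph{admissible} if the following conditions hold.
\begin{description}
\item[C1] $\bx$ has a density $\rho$ that is smooth and positive on a connected open set $\Omega$ and zero elsewhere, and $\E\exp(c\|\bx\|_2)<\infty$ for some $c>0$.
\item[C2] For all $h\in\cE_j$, $h(z_j)$ has moments of all orders and $K_jh$ is smooth on the interval $\mathcal I_j=\mathbf a_j^\intercal\Omega$. For some $h\in\cE_j$, $K_jh>0$ on $\mathcal I_j$.
\item[C3] There is a linear map $B_j:\cE_j\to\cE_j$, called a \emph{Stein operator}, with
\[
K_jB_jh(y)=y\,K_jh(y)\qquad(h\in\cE_j,\ y\in\mathcal I_j).
\]
\end{description}
Condition C3 says that if $f(y)$ has an unbiased estimator in $\cE_j$, then so does $yf(y)$. The operator $B_j$ is unknown. Each of the following families has a single test space, and different measurements may come from different families.

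\emph{Example 1 (unknown exponential families).} Let $z$ have density proportional to $\exp\{y\,t(z)-\omega(z)\}$ on an open interval, where $t$ and $\omega$ are unknown smooth functions and $t'$ never vanishes. Take $\cE=C_c^\infty$. Integration by parts gives C3 with $Bh=-e^{\omega}(e^{-\omega}h/t')'$. This family contains $z=g(y+\varepsilon)$ for Gaussian $\varepsilon$ and any diffeomorphism $g$ onto the interval. In particular, $z$ may be the population rank of $y+\varepsilon$.

\emph{Example 2 (unknown distortion and unknown noise).} Let $\cE$ consist of the smooth functions on $\R$ all of whose derivatives grow at most polynomially. Let $z=g(y+\varepsilon)$, where $g,g^{-1}\in\cE$ and $\varepsilon$ is any infinitely divisible variable with all moments. If $g$ is the identity and $\varepsilon$ has mean $\mu$, Gaussian variance $\gamma$ and L\'evy measure $\nu$, take
\[
Bh(z)=(z-\mu)h(z)-\gamma h'(z)-\int u\{h(z+u)-h(z)\}\,\nu(du).
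\]
For $h(z)=e^{\mathrm itz}$, the identity in C3 is the derivative of the L\'evy--Khintchine formula. It extends to $\cE$ by Fourier inversion and truncation \citep[see also][]{ah}. General $g$ follows because composition with $g$ is a bijection of $\cE$. The same test space admits $z=g(y)+\varepsilon$ with standard Laplace $\varepsilon$. Indeed, $\E(h-h'')(y+\varepsilon)=h(y)$, so $K\cE=\cE$.

\emph{Example 3 (counts).} Let $\mathrm{pr}(z=k\mid y)\propto c_ky^k$ for $y>0$ and $k=0,1,\dots$, with unknown $c_k>0$. This includes Poisson counts with an unknown gain. Take the finitely supported sequences as $\cE$, with $Bh(0)=0$ and $Bh(k)=h(k-1)c_{k-1}/c_k$.

Nothing in \eqref{m} distinguishes an increasing response from a decreasing one, so signs require a convention. We say that $R$ is \emph{identified at} $\rho$ if, for any choice of test spaces, two admissible models with the same law of $\bz$, one of which has latent density $\rho$, have the same $|r_{lk}|$ for all $l,k$.

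Join $i$ and $j$ when $p_{ij}\neq0$, and call the connected components of this graph the \emph{blocks} of $A$. A diagonal matrix $D$ maps $\cU$ into itself exactly when it commutes with $P$. Hence
\begin{equation}\label{block}
D\,\cU\subset\cU\iff\text{the diagonal of $D$ is constant on each block.}
\end{equation}
We introduce the \emph{shared-variable condition} (SVC).
\begin{description}
\item[SVC] For every $l$, the lower-level variables belonging to the $l$-th higher-level variable lie in one block, and at least one of them is shared.
\end{description}
Under SVC, $A$ is block diagonal after reordering, and each block has rank at least two. The first half of SVC is automatic if every higher-level variable has a unique variable. To see this, let $D$ be the diagonal indicator of a block and write $DA=A\Delta$. The unique rows force $\Delta$ to be diagonal, so $d_{jj}=\Delta_{ll}$ whenever $a_{jl}\neq0$.

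\begin{theorem}\label{all}
$R$ is identified at every density satisfying C1 if and only if $A$ satisfies SVC and $M\circ M$ is nonsingular.
\end{theorem}

The matrix $M\circ M$ is known from the local identification of error variances in linear factor analysis \citep{ar,shapiro}. Here it decides a global, nonparametric question. Since $\mathbf e^\intercal(M\circ M)\mathbf e=\|M\diag(\mathbf e)M\|_F^2$, it is nonsingular exactly when the products $\bu\circ\bv$ with $\bu,\bv\in\cN$ span $\R^q$.

For an example without unique variables, take $p=5$ and one shared variable for each of the ten pairs. Then $M$ has diagonal entries $1/2$ and off-diagonal entries $\pm1/6$, so both conditions hold. In general, with $k=q-p$, the products span at most $k(k+1)/2$ dimensions, so $p\leq k(k-1)/2$ is necessary. This bound is attained for every $k\geq3$. Take $k$ shared variables, and for each pair of them take a higher-level variable containing that pair and one unique variable. Each shared row is a sum of unique rows. Any two of these $k$ relations overlap in exactly one unique row, so their products span $\R^q$. Thus 120 uncalibrated measurements can identify the correlations of 105 higher-level variables, whereas UVC requires 210 calibrated ones.

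The condition on $M\circ M$ can usually be dropped if a small set of densities is excluded. Let $\mathcal S$ be the Schwartz space on $\R^p$, and for $\psi\in\mathcal S$ put
\[
\rho_\psi(\bx)\propto\exp\{\psi(\bx)-\|\bx\|_2^2/2\}.
\]
These densities approximate every density in total variation. A property is \emph{generic} if it holds on a countable intersection of dense open subsets of $\mathcal S$.

\begin{theorem}\label{generic}
Suppose that $A$ has at least $p+2$ distinct rows. Then $R$ is identified at $\rho_\psi$ for generic $\psi$ if and only if $A$ satisfies SVC.
\end{theorem}

The generic set does not depend on the channels. For $p\geq3$, one unique variable per higher-level variable and two distinct shared variables that together cover all of them are enough. The counterexamples for both theorems use only the channels of Example 2, so both equivalences also hold with that test space fixed.

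Under UVC the answer is simple, and the weights in $A$ need not be known.

\begin{corollary}\label{uvc}
Suppose that $A$ satisfies UVC. Then $R$ is identified at every density satisfying C1 if and only if every higher-level variable has a shared variable. In that case $R$ remains identified when the ones in $A$ are replaced by unknown nonzero weights.
\end{corollary}

All proofs are given in Section \ref{supp}. The sufficiency statements come from the estimating equations that we describe next.

\section{Direct Estimation and Inference}\label{direct}

If $\bv\in\cN$, then $\bv^\intercal\by=0$. By C3 and conditional independence, the choice $\widetilde B_j=B_j$ therefore solves
\begin{equation}\label{ee}
\sum_{j=1}^q v_j\,\E\Big[(\widetilde B_jh_j)(z_j)\prod_{i\neq j}h_i(z_i)\Big]=0
\quad\text{for all } h_1\in\cE_1,\dots,h_q\in\cE_q .
\end{equation}
These equations involve only the law of $\bz$, and they are linear in the operators.

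Two conditions on $\rho$ make the solution essentially unique. Call $i$ and $j$ \emph{tied} if rows $i$ and $j$ of $M$ are proportional. Under SVC no row of $M$ vanishes, so this is an equivalence relation.
\begin{description}
\item[L1] For each class $F$ of tied indices with $|F|\geq2$, the only square-integrable $G(\by_F)$ with $\E[G(\by_F)\mid\by_{F^c}]=0$ is $G=0$.
\item[L2] There are no affine functions $e_1,\dots,e_q$, not all zero, and smooth functions $b_1,\dots,b_q$ such that every $\bv\in\cN$ has a vector field $\bxi_\bv$ on $\Omega$ with
\begin{equation}\label{exc}
\big(v_je_j(y_j)\big)_{j\leq q}=A\bxi_\bv(\bx),\qquad
\bxi_\bv(\bx)^\intercal\nabla\log\rho(\bx)=\sum_{j=1}^q v_jb_j(y_j).
\end{equation}
\end{description}

\begin{theorem}\label{main}
Suppose that $A$ satisfies SVC and model \eqref{m} is admissible. If $M\circ M$ is nonsingular, then L1 and L2 hold. Whenever L1 and L2 hold, the following statements are true.
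\begin{enumerate}
\item[(i)] Linear maps $\widetilde B_j:\cE_j\to\cE_j$ solve \eqref{ee} for all $\bv\in\cN$ if and only if
\[
K_j\widetilde B_jh(y)=(d_jy+u_j)K_jh(y)\qquad(h\in\cE_j,\ j=1,\dots,q)
\]
for some $\bu\in\cU$ and some $\mathbf d$ that is constant on each block.
\item[(ii)] In any other admissible model with the same law of $\bz$, the latent vector has the law of $\Delta\bx+\bc$. Here $\bc$ is a constant, and $\Delta$ is diagonal, invertible and constant over the columns of each block. The channels satisfy $\widetilde K_jh\{\mathbf a_j^\intercal(\Delta\bx+\bc)\}=K_jh(y_j)$ almost surely for all $h\in\cE_j$.
\end{enumerate}
\end{theorem}

Thus the whole latent law is identified up to location and one scale per block. Within a block, the signs of the correlations are identified as well.

Part (i) leads to a closed-form estimator. Suppose that $1\in\cE_j$ and $B_j=\sum_{k=0}^{m}\theta_{jk}B_{jk}$. The $B_{jk}$ are known operators on $\cE_j$, $B_{j0}$ is the identity, and the maps $K_jB_{j0},\dots,K_jB_{jm}$ are assumed linearly independent. For instance, an unknown gain and offset with Gaussian noise of unknown variance give $B_jh=\theta_{j0}h+\theta_{j1}zh+\theta_{j2}h'$.

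We fix the location by $A^\intercal(\theta_{10},\dots,\theta_{q0})^\intercal=\mathbf 0$. We fix the scale and sign of each block by setting to one a coefficient $\theta_{jk}$, $k\geq1$, that is known to be nonzero. By part (i), these constraints and \eqref{ee} have exactly one solution $\boldsymbol\theta$. As there are finitely many unknowns, finitely many of the equations suffice. Write such a system as $H\boldsymbol\theta=\mathbf g$, where $H$ has full column rank and $\mathbf g$ is known. Which equations suffice may depend on the true model.

Given independent observations $\bz_1,\dots,\bz_n$, replace the expectations in $H$ by sample means and compute
\[
\widehat{\boldsymbol\theta}=(\widehat H^\intercal\widehat H)^{-1}\widehat H^\intercal\mathbf g,\qquad
\widehat y_{ij}=\sum_{k=0}^m\widehat\theta_{jk}(B_{jk}1)(z_{ij}).
\]
The $\widehat y_{ij}$ are calibrated measurements. With $(\widehat c_{jk})$ their sample covariance matrix, let $\widehat\Sigma$ be the symmetric minimizer of $\sum_{j\neq k}(\widehat c_{jk}-\mathbf a_j^\intercal\Sigma\mathbf a_k)^2$, and let $\widehat R$ be its correlation matrix. Then $\widehat r_{lk}=\Psi_{lk}(n^{-1}\sum_i\mathbf m_i)$ for an explicit function $\Psi_{lk}$. The vector $\mathbf m_i$ lists the summands of $\widehat H$, the values $(B_{jk}1)(z_{ij})$ and the pairwise products of these values.

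\begin{theorem}\label{clt}
Suppose that the model is admissible and that SVC, L1, L2 and the finite-dimensional assumptions above hold. Fix the signs in $R$ by the normalization above. For fixed $p$ and $q$, as $n\to\infty$,
\[
\sqrt n(\widehat r_{lk}-r_{lk})\stackrel d\to N(0,\delta_{lk}^2),\qquad
\delta_{lk}^2=\mathbf f_{lk}^\intercal\,\mathrm{cov}(\mathbf m_1)\,\mathbf f_{lk},
\]
where $\mathbf f_{lk}=\nabla\Psi_{lk}(\E\mathbf m_1)$. The plug-in estimator of $\delta_{lk}^2$ is consistent.
\end{theorem}

When $\delta_{lk}>0$, the test of \citet{ws} for $|r_{lk}|$ exceeding a threshold applies with this variance.

\section{Discussions}

Without calibration, shared variables change from a nuisance into a necessity. Unique variables cannot distinguish a latent abundance from a monotone transformation of it. A shared variable can, because it responds to a sum. Under C1--C3, Theorems \ref{all} and \ref{generic} say exactly how much sharing is needed, and their conditions can be checked from $A$ before any data are collected.

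Several limits remain. Theorem \ref{generic} leaves open the matrices with exactly $p+1$ distinct rows; those with only $p$ distinct rows violate SVC. Genericity says nothing about a particular density, for which L1 and L2 must be checked. Condition C3 excludes measurements with finitely many values, and it is more restrictive than the injectivity assumed in three-way decompositions. Finally, Theorem \ref{clt} concerns fixed dimensions and finitely many calibration parameters. We have not studied nonparametric rates or finite-sample performance.

\section{Supplementary Material}\label{supp}

In Sections \ref{prelim} and \ref{comm}, $A$ may be any real matrix of rank $p$ whose blocks all have rank at least two. Then $0<m_{jj}<1$ for every $j$, since otherwise $\{j\}$ would be a block. Consequently $\cN$ contains a vector with no zero entry, and $\bx$ is a linear function of $(y_i)_{i\neq j}$ for every $j$.

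\subsection{Two preliminary lemmas}\label{prelim}

\begin{lemma}\label{mom}
Let $\bw\in\R^d$ be a random vector with an exponential moment, and let $G_0,\dots,G_d$ be square-integrable random variables. If
\[
\E\Big[G_0Q(\bw)+\sum_{l=1}^dG_l\,\partial_lQ(\bw)\Big]=0
\]
for all polynomials $Q$, then the same holds for all $Q\in C_c^\infty$. In particular, if $\E[G_0Q(\bw)]=0$ for all polynomials $Q$, then $\E[G_0\mid\bw]=0$.
\end{lemma}
\begin{proof}
Take $Q(\bw)=\exp(\mathrm i\bt^\intercal\bw)$. By the Cauchy--Schwarz inequality, the left side is analytic in $\bt$ on a complex strip around $\R^d$. Its Taylor coefficients at zero vanish, so it vanishes for all real $\bt$. Fourier inversion gives the claim.
\end{proof}

\begin{lemma}\label{aff}
Let $\beta_j$ be smooth on $\mathcal I_j$, with $(\beta_j(y_j))_{j\leq q}\in\cU$ for all $\bx\in\Omega$. Then $\beta_j(y)=d_jy+u_j$, where $\mathbf d$ is constant on each block and $\bu\in\cU$.
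\end{lemma}
\begin{proof}
Differentiating in $\bx$ shows that $\diag\{\beta_j'(y_j)\}$ maps $\cU$ into itself. By \eqref{block}, $\beta_j'(y_j)=\beta_i'(y_i)$ whenever $i$ and $j$ share a block. Given $j$, choose such an $i$ with $\mathbf a_i$ not proportional to $\mathbf a_j$. Differentiating in a direction orthogonal to $\mathbf a_i$ but not to $\mathbf a_j$ gives $\beta_j''=0$. The slopes are constant on blocks, so $\diag(\mathbf d)\by\in\cU$ and hence $\bu\in\cU$.
\end{proof}

\subsection{The commutator argument}\label{comm}

\begin{lemma}\label{core}
Suppose that model \eqref{m} is admissible and L1 holds. Let $\widetilde\cN$ be a subspace of $\R^q$ containing a vector with no zero entry. Let linear maps $\widetilde B_j:\cE_j\to\cE_j$ solve \eqref{ee} for all $\bv\in\widetilde\cN$. Then at least one of the following holds.
\begin{enumerate}
\item[(a)] There are smooth $\beta_j$ with $K_j\widetilde B_jh=\beta_jK_jh$ for all $h\in\cE_j$, and $\sum_jv_j\beta_j(y_j)=0$ on $\Omega$ for all $\bv\in\widetilde\cN$.
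\item[(b)] There are affine $e_j$, not all zero, and smooth $b_j$ such that \eqref{exc} holds for all $\bv\in\widetilde\cN$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V_j=K_j\cE_j$. Each $f\in V_j$ is smooth, and $f(y_j)$ has all moments by Jensen's inequality. By C3, multiplication by $y$ is an operator $Y_j$ on $V_j$. Fix a positive $\phi_j\in V_j$ and put $\Phi=\prod_j\phi_j(y_j)$. Conditional independence gives $\E\prod_jh_j(z_j)=\E\prod_jK_jh_j(y_j)$. We use freely that continuous functions that agree almost surely agree on $\Omega$.

If $G$ has all moments and $F\subset\{1,\dots,q\}$, then
\begin{equation}\label{orth}
\E\Big[G\prod_{i\notin F}f_i(y_i)\Big]=0\ \text{ for all } f_i\in V_i
\quad\Longrightarrow\quad\E[G\mid\by_{F^c}]=0 .
\end{equation}
This follows from Lemma \ref{mom} on taking $f_i=Y_i^{k_i}\phi_i$.

\emph{Step 1: transfer to the latent scale.} Suppose that $K_jh_j=0$, and take $\bv\in\widetilde\cN$ with $v_j\neq0$. All terms of \eqref{ee} other than the $j$-th vanish. Then \eqref{orth} with $F=\{j\}$ gives $K_j\widetilde B_jh_j=0$, because $y_j$ is a function of the other $y_i$. Hence $X_j(K_jh)=K_j\widetilde B_jh$ defines a linear operator $X_j$ on $V_j$.

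Call a tuple $(Z_j)_{j\leq q}$ of linear operators $Z_j:V_j\to V_j$ \emph{null} if
\[
\sum_{j=1}^q\E\Big[(Z_jf_j)(y_j)\prod_{i\neq j}f_i(y_i)\Big]=0\quad\text{for all } f_1\in V_1,\dots,f_q\in V_q .
\]
Equivalently, $\tau\mathbf Z=0$. Here $\tau$ is the functional $f_1\otimes\dots\otimes f_q\mapsto\E\prod_jf_j(y_j)$ on the algebraic tensor product of the $V_j$, and $\mathbf Z$ is the sum of the $Z_j$, each acting on its own factor. If $\tau\mathbf Z=\tau\mathbf W=0$, then $\tau(\mathbf Z\mathbf W-\mathbf W\mathbf Z)=0$. Operators on different factors commute, so $(Z_jW_j-W_jZ_j)_j$ is null.

The tuple $(v_jX_j)_j$ is null for $\bv\in\widetilde\cN$, and $(u_jY_j)_j$ is null for $\bu\in\cN$. Define $X_j^{(0)}=X_j$ and $X_j^{(k+1)}=X_j^{(k)}Y_j-Y_jX_j^{(k)}$. By induction,
\begin{equation}\label{null}
\big(v_j\,u_j^{(1)}\cdots u_j^{(k)}\,X_j^{(k)}\big)_j\ \text{ is null for all }\bv\in\widetilde\cN,\ \bu^{(1)},\dots,\bu^{(k)}\in\cN .
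\end{equation}

\emph{Step 2: multipliers.} Suppose that $(Z_i)_i$ is null and that $Z_j$ commutes with $Y_j$. Take $f_i=\phi_i$ for $i\neq j$, and $f_j=Qf$ with $f\in V_j$ and $Q$ a polynomial. Then
\[
\E\big[Q(y_j)\{(Z_jf)(y_j)\,G_1+f(y_j)\,G_2\}\big]=0,
\]
where $G_1=\prod_{i\neq j}\phi_i(y_i)>0$ and $G_2$ depends on neither $f$ nor $Q$. Lemma \ref{mom} gives $Z_jf=-f\,\E[G_2\mid y_j]/\E[G_1\mid y_j]$ almost surely. Comparing with $f=\phi_j$ shows that $Z_j$ is multiplication by the smooth function $c_j=Z_j\phi_j/\phi_j$.

If this holds for every $j$, nullity gives $\E[Q(\by)\,\Phi\sum_jc_j(y_j)]=0$ for all polynomials $Q$. Each $\Phi c_j(y_j)$ has all moments, so $\sum_jc_j(y_j)=0$ on $\Omega$.

\emph{Step 3: $X_j^{(q)}=0$ for every $j$.} Let $F$ be the class of indices tied to $j$, and put $k=q-|F|$. For each $i\notin F$, rows $i$ and $j$ of $M$ are linearly independent, so some $\bu\in\cN$ has $u_i=0$ and $u_j=1$. Use these $k$ vectors in \eqref{null}, with $v_j=1$. We obtain a null tuple with $Z_j=X_j^{(k)}$ and $Z_i=0$ for $i\notin F$. By \eqref{orth},
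\[
G(\by_F)=\sum_{i\in F}(Z_if_i)(y_i)\prod_{l\in F\setminus\{i\}}f_l(y_l)
\]
has $\E[G\mid\by_{F^c}]=0$. Hence $G=0$. This follows from L1 if $|F|\geq2$, and from the fact that $\by_{F^c}$ determines $y_j$ if $|F|=1$. Taking $f_i=\phi_i$ for $i\neq j$ gives
\[
(Z_jf)(y_j)=-f(y_j)\sum_{i\in F\setminus\{j\}}(Z_i\phi_i/\phi_i)(y_i)\qquad(f\in V_j,\ \bx\in\Omega).
\]
Applying this to $f$ and to $Y_jf$ shows that $Z_j$ commutes with $Y_j$. Thus $X_j^{(k+1)}=0$, and $k+1\leq q$.

\emph{Step 4: the last nonzero commutator.} If $X_j^{(1)}=0$ for all $j$, Step 2 applied to the tuples $(v_jX_j)_j$ gives (a). Otherwise let $m\geq1$ be the largest integer for which some $X_j^{(m)}$ is nonzero. Fix $\bu\in\cN$ with no zero entry and put
\[
Z_j=u_j^{m-1}X_j^{(m-1)},\qquad W_j=Z_jY_j-Y_jZ_j .
\]
Each $W_j$ commutes with $Y_j$, and not all of them vanish. By \eqref{null}, the tuples $(v_jZ_j)_j$ and $(v_jw_jW_j)_j$ are null for all $\bv\in\widetilde\cN$ and $\bw\in\cN$.

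By Step 2, $W_j$ is multiplication by a smooth function $e_j$, and $\sum_jv_jw_je_j(y_j)=0$ for all such $\bv$ and $\bw$. Thus $(v_je_j(y_j))_j\in\cU$. Lemma \ref{aff}, applied with a $\bv$ that has no zero entry, shows that every $e_j$ is affine. We may therefore write $(v_je_j(y_j))_j=A\bxi_\bv(\bx)$, with $\bxi_\bv$ affine in $\bx$ and linear in $\bv$.

Induction on the degree of a polynomial $Q$ gives $Z_j(Q\phi_j)=Q\,Z_j\phi_j+e_jQ'\phi_j$. Every polynomial in $\bx$ is a linear combination of monomials in $\by$. Nullity of $(v_jZ_j)_j$ and the chain rule therefore give
\[
\E\Big[\Phi\,\bxi_\bv^\intercal\nabla Q(\bx)+Q(\bx)\,\Phi\sum_jv_j(Z_j\phi_j/\phi_j)(y_j)\Big]=0
\]
for all polynomials $Q$ on $\R^p$. By Lemma \ref{mom} and integration by parts,
\[
\operatorname{div}(\rho\,\Phi\,\bxi_\bv)=\rho\,\Phi\sum_jv_j(Z_j\phi_j/\phi_j)(y_j)\quad\text{on }\Omega .
\]
Dividing by $\rho\Phi$ yields
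\[
\bxi_\bv^\intercal\nabla\log\rho=\sum_jv_j\,\frac{Z_j\phi_j-e_j\phi_j'}{\phi_j}(y_j)-\operatorname{div}\bxi_\bv .
\]
The divergence is constant in $\bx$ and linear in $\bv$, so it equals $\sum_jv_j\kappa_j$ for some constants $\kappa_j$. This is (b).
\end{proof}

\begin{lemma}\label{law}
Let a second admissible model, with the same test spaces and $\widetilde\by=\widetilde A\widetilde\bx$, give the same law of $\bz$. If its Stein operators satisfy $K_j\widetilde B_jh=\beta_jK_jh$ for all $j$ and $h\in\cE_j$, then $\widetilde\by$ has the law of $(\beta_j(y_j))_{j\leq q}$.
\end{lemma}
\begin{proof}
Computing $\E\prod_j(\widetilde B_j^{k_j}h_j)(z_j)$ in both models gives
\begin{equation}\label{moments}
\E\prod_j\widetilde y_j^{\,k_j}\widetilde K_jh_j(\widetilde y_j)=\E\prod_j\beta_j(y_j)^{k_j}K_jh_j(y_j)
\end{equation}
for all integers $k_j\geq0$. With $h_j=h_j^{(m)}$, the two sides are the moments of two finite positive measures on $\R^q$. The first has an exponential moment, so it is determined by its moments, and the measures coincide. Let $m\to\infty$ and use monotone convergence.
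\end{proof}

\subsection{Proof of Theorem \ref{main}}

Suppose that $M\circ M$ is nonsingular. Two distinct tied indices would give proportional rows of $M\circ M$, so L1 is vacuous. The first equation in \eqref{exc}, for all $\bv\in\cN$, says that $M\diag\{e_j(y_j)\}M=0$. This forces every $e_j$ to vanish, so L2 holds.

For (i), apply Lemma \ref{core} with $\widetilde\cN=\cN$. Alternative (b) is excluded by L2. Alternative (a) and Lemma \ref{aff} give the stated form. Conversely, operators of that form solve \eqref{ee}, because $(d_jy_j+u_j)_j\in\cU$.

For (ii), the Stein operators of the second model solve \eqref{ee}. By (i) and Lemma \ref{law}, $A\widetilde\bx$ has the law of $\diag(\mathbf d)A\bx+\bu$. Under SVC this equals $A(\Delta\bx+\bc)$ with $\Delta$ diagonal and constant over each block. The matrix $\Delta$ is invertible because $\widetilde\bx$ has a density. Now \eqref{moments} and Lemma \ref{mom} give
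\[
\prod_j\widetilde K_jh_j(d_jy_j+u_j)=\prod_jK_jh_j(y_j)\quad\text{almost surely.}
\]
Take $h_i=h_i^{(m)}$ for $i\neq j$ and let $m\to\infty$. \qed

\subsection{Proof of Theorem \ref{all}}\label{nec}

Sufficiency follows from Theorem \ref{main}. For necessity there are three cases.

\emph{Case 1: some column $l$ has no shared variable.} Let $g(s)=2s+\sin s$, and obtain $\widetilde\bx$ from $\bx$ by replacing $x_l$ with $g(x_l)$. Let $\bz=A\bx+\beps$ with independent standard Laplace errors. Then $z_j=g^{-1}(\widetilde y_j)+\varepsilon_j$ if $a_{jl}=1$, and $z_j=\widetilde y_j+\varepsilon_j$ otherwise. Both descriptions are admissible by Example 2. If $\bx$ is Gaussian and $r_{lk}\neq0$ for some $k\neq l$, then
\[
|\widetilde r_{lk}|=|r_{lk}|\,\mathrm{corr}\{g(x_l),x_l\}<|r_{lk}| .
\]

\emph{Case 2: some column $l$ meets two blocks.} Let $D$ be diagonal, equal to two on one of these blocks and to one elsewhere. By \eqref{block}, $DA=A\Delta$ for an invertible $\Delta$. With $\widetilde\bx=\Delta\bx$, the admissible models $A\bx+\beps$ and $D^{-1}A\widetilde\bx+\beps$ coincide. Column $l$ of $DA$ contains both a one and a two, so it is not proportional to a column of $A$. Hence column $l$ of $\Delta$ has at least two nonzero entries. If $\bx$ is Gaussian with $\Sigma$ diagonal and $\sigma_{ll}$ large, then $\Delta\Sigma\Delta^\intercal$ is not diagonal.

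\emph{Case 3: SVC holds and $M\circ M$ is singular.} There is a diagonal $E\neq0$ with $MEM=0$, that is, $E\cN\subset\cU$. For a positive diagonal $W$, replacing $A$ by $WA$ replaces $(\cU,\cN,E)$ by $(W\cU,W^{-1}\cN,W^2E)$. It leaves the blocks unchanged, and the channels can absorb $W$. We may thus assume that the nonzero diagonal entries of $E$ are distinct, with $A$ now nonnegative.

Put $S=I_q+\eta E$. Since $MEM=0$,
\[
SPS-\eta ES=P+\eta PEP-\eta^2EME .
\]
This matrix is symmetric with columns in $\cU$. It therefore equals $A\Sigma_\eta A^\intercal$, where $\Sigma_\eta$ is a polynomial of degree at most two in $\eta$ and $\Sigma_0=(A^\intercal A)^{-1}$. For small $\eta$, consider the admissible models
\[
\bz=S^{-1}A\bx+\beps,\qquad\bx\sim N(\mathbf 0,\Sigma_\eta),\quad\beps\sim N(\mathbf 0,I_q+\eta ES^{-1}).
\]
All of them give $\bz\sim N(\mathbf 0,P+I_q)$.

Suppose that they all had the same absolute correlations. Then
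\begin{equation}\label{sq}
\sigma_{lk}(\eta)^2=r_{lk}^2\,\sigma_{ll}(\eta)\,\sigma_{kk}(\eta)
\end{equation}
as polynomials in $\eta$. Restrict all matrices to a block on which $E\neq0$. There $EME$ is positive semidefinite, and it is nonzero because $m_{jj}>0$. So some $\sigma_{ll}(\eta)$ has a negative quadratic coefficient, and hence two simple real roots. By \eqref{sq}, $\sigma_{kk}(\eta)$ has the same roots whenever $r_{lk}\neq0$.

The graph of the nonzero $r_{lk}$ is connected on the block. Otherwise $A^\intercal A$ would split, two sets of nonnegative columns would have disjoint supports, and the block would split. So all $\sigma_{kk}(\eta)$ are proportional, and \eqref{sq} gives $\Sigma_\eta=(1+a\eta-b\eta^2)\Sigma_0$ with $b>0$. Thus $PEP=aP$ and $EME=bP$, and
\[
E^2P=EPEP+EMEP=aEP+bP .
\]
No row of $P$ vanishes, so every diagonal entry of $E$ on the block solves $e^2=ae+b$. These entries are nonzero and therefore distinct, so the block has at most two rows. But a block of rank at least two with $m_{jj}>0$ has at least three rows. This is a contradiction. \qed

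\subsection{Proof of Theorem \ref{generic}}

Write $\rho_0$ for the standard Gaussian density and $\E_0$ for expectation under it.

\emph{Necessity.} If SVC fails, Cases 1 and 2 above give a map $\bx\mapsto\widetilde\bx$ of linear growth that produces equivalent models for any latent density. They also give a Gaussian density $\rho_*$ at which the absolute correlations differ. For $t>0$ and a cutoff $0\leq\chi\leq1$ in $C_c^\infty$, the density proportional to $\rho_0+t\chi\rho_*$ has the form $\rho_\psi$. As $t\to\infty$ and then $\chi\uparrow1$, the first two moments of $\bx$ and $\widetilde\bx$ tend to their values under $\rho_*$. These moments are continuous in $\psi$. So identification fails on a nonempty open subset of $\mathcal S$, and by Baire's theorem it is not generic.

For sufficiency, we show that L1 and L2 are generic and apply Theorem \ref{main}.

\emph{L2 holds on a dense open set.} For each $j$ choose a nonzero direction orthogonal to $\mathbf a_j$, and let $\mathcal D$ be the product of the $q$ directional derivatives. Then $\mathcal D$ annihilates every sum $\sum_jv_jb_j(y_j)$. So L2 holds if the linear map
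\[
\Lambda_\psi:\bxi\mapsto\mathcal D(\bxi^\intercal\nabla\log\rho_\psi)
\]
is injective on the finite-dimensional space of affine vector fields. Injectivity is witnessed by a nonzero determinant of finitely many point evaluations, so it is an open condition.

Choose $\psi_*\in C_c^\infty$ equal to $x_l$ on the $l$-th of $p$ separated balls. Then $\bxi^\intercal\nabla\psi_*\neq0$ for every nonzero affine $\bxi$. Since $\mathcal D$ is injective on $C_c^\infty$, the map $\Lambda_*:\bxi\mapsto\mathcal D(\bxi^\intercal\nabla\psi_*)$ is injective. Hence $\Lambda_{\psi+\eta\psi_*}=\Lambda_\psi+\eta\Lambda_*$ is injective for all but finitely many $\eta$, which proves density.

\emph{L1 is generic.} Completeness is known to be generic in related settings \citep{andrews}; we prove the version that we need. Fix a tied class $F$ with $|F|\geq2$. The vectors of $\cN$ that vanish on $F$ form a space of dimension $q-p-1$, so $A_{F^c}$ has rank $p+1-|F|$. If $A_F$ had rank $p$, then either $|F|=p+1$ and $F^c$ is empty, or $|F|=p$ and all rows outside $F$ are equal. In both cases $A$ would have at most $p+1$ distinct rows. So $A_F$ has rank less than $p$. We can therefore choose linear coordinates $(\bs,\bc,\bt)$ on $\R^p$ such that $\by_F$ is equivalent to $(\bs,\bc)$, $\by_{F^c}$ is equivalent to $(\bc,\bt)$, and $\bt$ has positive dimension. The coordinate $\bc$ may be absent.

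Since $\psi$ is bounded, L1 holds for $F$ at $\rho_\psi$ exactly when
\[
T_\psi G=\E_0[G(\bs,\bc)\,e^{\psi}\mid\bc,\bt]
\]
is injective on the functions of $(\bs,\bc)$ in $L^2(\rho_0)$. Equivalently, the adjoint $T_\psi^*$ has dense range. Take a dense sequence $(G_k)$ of such functions. The operator $T_\psi$ is norm-continuous in $\psi$, so each set
\[
\{\psi:\operatorname{dist}(G_k,\operatorname{range}T_\psi^*)<1/m\}
\]
is open. Their intersection over $k$ and $m$ is the set where $T_\psi$ is injective. It remains to show that this set is dense.

Since $C_c^\infty$ is dense in $\mathcal S$, start from $\psi\in C_c^\infty$. In $\bt$-space choose disjoint open balls $O_0,O_1,\dots$ that tend to infinity and avoid the projection of the support of $\psi$. Let $\chi_m(\bt)$ be smooth, positive on $O_m$ and zero elsewhere. Let $g_m(\bs,\bc)\geq0$ be a sequence in $C_c^\infty$ such that no nonzero locally integrable function is orthogonal to all $g_m$. If the constants $\eta_m>0$ are small enough, then
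\[
\bar\psi=\psi+\sum_{m\geq1}\log(1+\eta_m\chi_mg_m)
\]
lies in any given neighborhood of $\psi$ in $\mathcal S$.

Suppose that $T_{\bar\psi}G=0$. For bounded $g(\bs,\bc)$ put $J_g(\bc,\bt)=\int Gg\rho_0\,d\bs$. For almost every $\bc$, this is a Gaussian convolution of a finite signed measure in $\bt$, and so it is analytic in $\bt$. On $O_0$ we have $J_1=0$, hence $J_1=0$ for all $\bt$. On $O_m$ we then have $\eta_m\chi_mJ_{g_m}=0$, hence $J_{g_m}=0$ for all $\bt$. Integrating gives $\E_0[Gg_m]=0$ for every $m$, so $G=0$. There are finitely many tied classes, so L1 is generic. \qed

\subsection{Proof of Corollary \ref{uvc}}

Necessity is Case 1 of Section \ref{nec}. For sufficiency, let two admissible models with the same law of $\bz$ have real matrices $A$ and $\widetilde A$ with the given support. Let $\widetilde\cN$ be the null space of $\widetilde A^\intercal$. The argument following SVC shows that the blocks of both matrices have rank at least two. In particular, $\widetilde\cN$ contains a vector with no zero entry.

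Every nonzero vector $A\bx$ has at least three nonzero entries. Indeed, it is either a multiple of one column or nonzero on at least four unique rows. Two distinct tied indices would give a nonzero vector of $\cU$ supported on them. So L1 is vacuous, and Lemma \ref{core} applies to the Stein operators of the second model.

Alternative (b) would give $\sum_ju_jv_je_j(y_j)=0$ for all $\bu\in\cN$ and $\bv\in\widetilde\cN$. Fix a unique row $i_l$ for each $l$. For every other row $j$, both $\cN$ and $\widetilde\cN$ contain a vector with support
\[
C_j=\{j\}\cup\{i_k:a_{jk}\neq0\}.
\]
If $j$ is a second unique row of $l$ and $j^*$ is a shared row of $l$, then $C_j\cap C_{j^*}=\{i_l\}$. Hence $e_{i_l}=0$ for every $l$. Taking both supports equal to $C_j$ then gives $e_j=0$ for the remaining rows. So (b) is impossible.

By (a), $(\beta_j(y_j))_j=\widetilde A\mathbf g(\bx)$ on $\Omega$ for a smooth map $\mathbf g$. By Lemma \ref{law}, $\widetilde\bx$ has the law of $\mathbf g(\bx)$. Row $i_l$ shows that $g_l$ depends only on $x_l$. A row $j$ shared by $l$ and $k\neq l$ reads
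\[
\beta_j(\mathbf a_j^\intercal\bx)=\sum_m\widetilde a_{jm}\,g_m(x_m).
\]
Applying $\partial_l\partial_k$ gives $\beta_j''=0$, and applying $\partial_l^2$ then gives $g_l''=0$. Each $g_l$ is thus affine. It is nonconstant because $\widetilde\bx$ has a density, so the absolute correlations agree. \qed

\subsection{Proof of Theorem \ref{clt}}

Let $\boldsymbol\theta$ be the normalized solution, and put $y_j^*=\sum_k\theta_{jk}(B_{jk}1)(z_j)$. By Theorem \ref{main}(i), $\E[y_j^*\mid\bx]=\mathbf a_j^\intercal(\Delta\bx+\bc)$ with $\Delta$ diagonal. The normalization makes $\Delta$ invertible. Conditional independence gives
\[
\mathrm{cov}(y_j^*,y_k^*)=\mathbf a_j^\intercal\Delta\Sigma\Delta\,\mathbf a_k\qquad(j\neq k).
\]
These covariances determine $\Delta\Sigma\Delta$. Indeed, if $A\Xi A^\intercal$ is diagonal, its columns are multiples of coordinate vectors that lie in $\cU$. They vanish because $m_{jj}>0$, so $\Xi=0$.

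It follows that the least squares step is a fixed linear map, that $\Psi_{lk}$ is smooth near $\E\mathbf m_1$, and that $\Psi_{lk}(\E\mathbf m_1)=r_{lk}$ under the chosen signs. By C2, $\mathbf m_1$ has all moments. The central limit theorem and the delta method give the limit, and the law of large numbers gives consistency of the plug-in variance. \qed

\end{document}
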